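# From Convergence to Reward: A Discontinuous Regret Frontier for Thresholding Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2026) recast online restless bandits as a budgeted thresholding contextual bandit. They read small threshold regret as fast convergence to a greedy oracle, and hence as high finite-horizon reward. We determine how much of the oracle's reward is compatible with threshold regret $X$ over $T$ rounds. For agents that mix at a fixed rate, the smallest worst-case reward shortfall is
$$T e^{-\Theta(X^3/T^2)}+\widetilde\Theta\big(T^2/X^2+\sqrt T\big).$$
Thus every learner with the $O(\sqrt{T\log T})$ threshold regret stated by Xu et al. loses *linear* reward. This already happens with two agents and two states, on an instance where greedy is within one unit of optimal. The shortfall stays linear up to $X\asymp T^{2/3}$, and falls to $\widetilde\Theta(T^{2/3})$ once $X$ grows by a further factor of order $\log^{1/3}T$. The best common bound on the two regrets is exactly $\Theta(T^{2/3}\log^{1/3}T)$.

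## 1 Introduction

A restless bandit (RB) allocates $B$ interventions per round among $M$ agents, whose states evolve whether or not they are served. Exact planning is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999), so online algorithms are usually compared with a tractable reference policy.

Xu et al. (2026) propose a simple target. They score each agent by the one-step benefit of intervening, and charge the learner for serving agents whose score is below a threshold. They show that serving the highest scores, the *greedy* policy, is optimal for homogeneous two-state agents. For heterogeneous agents, their Theorem 4.4 bounds the total charge by the smaller of $O(\log T/\Delta)$ and $O(\sqrt{T\log T})$, where $\Delta$ is a margin. The bound does not involve the smallest transition probability. They interpret it as a convergence rate, argue that faster convergence brings more reward, and leave lower bounds open.

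The natural improvement would be a learner that keeps this rate and provably earns nearly as much as the greedy oracle. The oracle itself has zero regret in both senses, and either regret alone can be made $\widetilde O(\sqrt T)$. We show that no such learner exists, and determine what is possible instead. We make three contributions:

- **Fast Convergence Forces Linear Loss:** threshold regret $O(T^{2/3})$ implies reward regret $\Omega(T)$. At a fixed margin, threshold regret $O(\log T/\Delta)$ implies reward regret $T^{1-O(\Delta)}$ (Theorem 3.1).
- **A Matching Algorithm:** we give a learner that competes with every zero-cost policy. Its bounds are polynomial in the number of agents and require no mixing of the joint chain under the reference policy (Theorem 4.1).
- **The Full Frontier:** we determine the trade-off and its dependence on the smallest transition probability (Theorem 4.2). The optimal exponent jumps from $1$ to $2/3$:

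| Threshold regret $T^x$ | $x<\frac12$ | $\frac12<x\le\frac23$ | $\frac23<x\le\frac34$ | $x\ge\frac34$ |
|---|---|---|---|---|
| Best exponent of reward regret | infeasible | $1$ | $2-2x$ | $\frac12$ |

### 1.1 Additional Related Work

**Thresholding and Constrained Bandits.** Satisficing regret is studied by Michel et al. (2023), Feng et al. (2024) and, under nonstationarity, Zhang et al. (2026). In safe bandits and episodic constrained MDPs, reward regret and constraint violation can both be $\widetilde O(\sqrt T)$ (Chen et al., 2022; Efroni et al., 2020). In those models, taking an action reveals whether it is acceptable. Here the score is a treatment effect, so the learner must also withhold the action.

**Learning a Reference Policy.** Jung and Tewari (2019) and Akbarzadeh and Mahajan (2022) bound Bayesian reward regret against index policies, assuming episodic resets and ergodicity of the joint chain, respectively. Barak et al. (2026) obtain logarithmic regret against the myopic policy for uncontrolled, partially observed arms, under gap and span assumptions. None of these works constrains threshold regret.

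**Conflicting Objectives.** The closest earlier result is the trade-off between regret and treatment-effect estimation of Simchi-Levi and Wang (2023); see also Zhong et al. (2021). Our $T^2/X^2$ term comes from the same mechanism. The exponent $2/3$ is familiar from problems with costly information (Cesa-Bianchi et al., 2006). The jump in our frontier arises because the dynamics decide which objective pays for that information. Arora et al. (2018) show that external regret and policy regret can be incompatible. Our two criteria share one reference policy, so their conflict is purely statistical.

## 2 Finite-horizon Restless Bandits and Two Regrets

### 2.1 Restless Bandits

There are $M$ agents with a common state space $\mathcal S$ of size $S\ge2$, and a budget $1\le B<M$. In round $t=1,\dots,T$, the learner sees $\mathbf s_t\in\mathcal S^M$ and chooses $\mathbf a_t\in\{0,1\}^M$ with exactly $B$ ones. We call these agents *active* and the others *passive*.

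The agents then move independently, with $s^m_{t+1}\sim P^m_{a^m_t}(s^m_t,\cdot)$. Agent $m$ yields an observed reward in $[0,1]$ whose mean, given the past and its new state, is $R^m(s^m_{t+1})$. For a known threshold $\gamma$, put
$$\phi^m(s,a)=\sum_{s'}P^m_a(s,s')R^m(s'),\qquad I^m(s)=\phi^m(s,1)-\phi^m(s,0),\qquad c^m(s)=(\gamma-I^m(s))_+ .$$
The pair $(m,s)$ is *good* if its cost $c^m(s)$ is zero, and *bad* otherwise. The *margin* $\Delta$ is the minimum of $I^m(s)-\gamma$ over good pairs.

**Assumption 2.1.** All transition probabilities are positive.

**Assumption 2.2.** Every joint state has at least $B$ agents in good states.

**Assumption 2.3.** For a known $\beta\in[3/4,1)$ and all $m,a,s,s'$, we have $\mathrm{TV}(P^m_a(s,\cdot),P^m_a(s',\cdot))\le\beta$.

The first two are Assumption 4.1 and Lemma 4.3 of Xu et al. The third makes early mistakes recoverable. Imposing it only strengthens our lower bounds.

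### 2.2 Threshold Regret and Reward Regret

Let $J(\pi)=\mathbb E_\pi\sum_{t,m}\phi^m(s^m_t,a^m_t)$. The oracle $\pi^{\rm greedy}$ activates the $B$ agents with the largest $I^m(s^m_t)$. Define
$$\mathcal R_{\rm thr}(\pi)=\mathbb E_\pi\sum_{t,m}a^m_t\,c^m(s^m_t),\qquad \mathcal R_{\rm rew}(\pi)=J(\pi^{\rm greedy})-J(\pi).$$
Xu et al. bound $\mathcal R_{\rm thr}$. It vanishes for $\pi^{\rm greedy}$, and also for their policy $\pi^b$, which activates $B$ good agents at random.

Fix $M,B,S,\beta$. Let $\mathcal I_p$ contain the instances that satisfy Assumptions 2.1–2.3 and have all transition probabilities at least $p$. Thus $\mathcal I_0$ imposes no uniform lower bound, as in Xu et al.

**Definition 2.4 (Frontier).** With the infimum taken over all learners,
$$Y_p(X)=\inf\Big\{\sup_{\mathcal I_p}\mathcal R_{\rm rew}(\pi)\ :\ \sup_{\mathcal I_p}\mathcal R_{\rm thr}(\pi)\le X\Big\}.$$

## 3 The Cost of Fast Convergence

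The results of this section hold for all $M,B,S,\beta$, including $M=S=2$. Rewards are noiseless. The learner may know $T$, $\gamma$, $\Delta$ and the reward functions.

**Theorem 3.1 (Main Lower Bound).** *Let $0<\Delta\le1/64$ and $1\le X\le\Delta T/32$. There are two instances in $\mathcal I_0$ with margin $\Delta$ such that any learner with $\mathcal R_{\rm thr}\le X$ on both has*
$$\mathcal R_{\rm rew}\ \ge\ \frac T{24}\,e^{-720\Delta^2X}-1$$
*on the first. On that instance, no policy earns more than $J(\pi^{\rm greedy})+1$.*

Taking $\Delta=32X/T$ gives linear reward regret whenever $X=O(T^{2/3})$. A vanishing margin is not needed for a nearly linear loss. If $\Delta$ is fixed and $X=C\log T/\Delta$, the bound is $T^{1-720C\Delta}/24-1$ for large $T$.

**Theorem 3.1 Proof Sketch.** One agent stays in a rewarding state for as long as it is served. Its score there is slightly above or slightly below $\gamma$, and only withholding service reveals which. Withholding often moves it to a second state, and bringing it back has constant threshold cost. The learner can therefore afford only $O(X)$ informative observations. It must abandon the agent in the second instance, so it also does so in the first with probability $e^{-O(\Delta^2X)}$, up to a constant.

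When transition probabilities are at least $p$, the learner can instead wait for the agent to return unaided. Each observation then costs order $1/p$ in reward.

**Theorem 3.2 (Smallest Transition Probability).** *There is an absolute $c>0$ such that, for $0<p\le1/(16S)$ and $\sqrt T\le X\le T^{2/3}/256$,*
$$Y_p(X)\ge c\min\{T,\ T^2/(SpX^2)\}.$$

A conflict remains even when no transition is rare.

**Theorem 3.3 (No Rare Transitions).** *Let $0<\Delta\le1/32$. There are two instances in $\mathcal I_{1/(8S)}$ with margin $\Delta$ such that any learner with $\mathcal R_{\rm thr}\le\Delta T/4$ on both has*
$$\mathcal R_{\rm rew}\ge \frac1{1280\Delta^2}-1$$
*on the first. On that instance, $\pi^{\rm greedy}=\pi^b$ is optimal. Moreover, every learner has $\sup\mathcal R_{\rm thr}\ge\sqrt T/128$ and $\sup\mathcal R_{\rm rew}\ge\sqrt T/64$ over $\mathcal I_{1/(8S)}$.*

**Remark 3.4 (Relation to the Bound of Xu et al.).** The proof of their Theorem 4.4 assumes that every bad pair has cost at most $k\Delta$, and absorbs $k$ into the constant. The statement carries no such restriction. Theorem 3.1 uses $k$ of order $1/\Delta$, so it concerns learners that meet the bound as stated. Theorem 4.1(c) shows that its square-root branch can indeed be met. With $M=2$, Theorem 3.3 uses $k=1$. Hence even the restricted guarantee forces reward regret $\Omega(T/\log T)$.

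## 4 Learning on the Frontier

The learner must withhold service to check scores, and it must learn which zero-cost policy earns most. The second task is delicate. In the instances above, greedy can take longer than $T$ rounds to recover from one wrong action, although each agent mixes quickly. So the usual analysis through the span of the value function does not apply.

We use optimism (Jaksch et al., 2010) with discounted values (Wei et al., 2020). The learner acts on a simulated *shadow state*, which is coupled to the real state and kept consistent with the optimistic model by rejection sampling. After a rejection, the shadow jumps to the best state. This resembles the fictitious best state of R-MAX (Brafman and Tennenholtz, 2002), except that mixing makes the real system follow the jump at bounded expected cost.

**Estimates.** Let $\Lambda=\log(8MS^2T^2)$, and let $N_t(m,s,a)$ count the observations of $(m,s,a)$ before round $t$. If $k$ is the largest power of two not exceeding this count, estimate $P^m_a(s,\cdot)$ and $\phi^m(s,a)$ by averaging the first $k$ observations. Set
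$$w_t(m,s,a)=\min\{1,\sqrt{\Lambda/(2k)}\}.$$
With no observations, the estimates are $0$ and $w_t=1$. We call $N_t(m,s,0)$ the *passive count* of $(m,s)$.

**Live and Trusted Pairs.** A pair is *live* until the first time that
$$\hat\phi^m(s,1)-\hat\phi^m(s,0)+w_t(m,s,1)+w_t(m,s,0)<\gamma .$$
Each pair is also *audited* once, when both of its counts have reached $n$. It fails if the mean of its first $n$ active rewards, minus that of its first $n$ passive rewards, is below $\gamma-\varepsilon$. A pair is *trusted* if it is live and has not failed. An agent is live if its current pair is.

**Plans.** A model $(\tilde P,\tilde\phi)$ is *plausible* if its transition kernels satisfy Assumption 2.3, $\tilde\phi$ takes values in $[0,1]$, and every entry is within $w_t$ of its estimate. Put $\lambda=1-1/\sqrt T$. A *plan* consists of a plausible model, a stationary deterministic policy $\sigma$ that activates only trusted pairs, and a joint state $\mathbf x$. They are chosen jointly to maximize the $\lambda$-discounted value $\tilde V(\mathbf x)$ of $\sigma$ in the model.

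> **Algorithm 1: Test-and-Track**
>
> **Input:** $n$, $\varepsilon$, and a test schedule. In each round $t$:
>
> 1. **Test** if the schedule requires it, or if no plan can be formed. Activate the $B$ live agents with the largest passive counts, filling arbitrarily if there are too few. Discard the plan.
> 2. Otherwise **track**:
>    - If no plan is held, form one and set the shadow $\mathbf x_t$ to its joint state.
>    - Play $\mathbf a_t=\sigma(\mathbf x_t)$.
>    - Independently for each agent $m$, accept its observed move $s\to s'$ under action $a$ with probability $\tilde P^m_a(s,s')/\big(\tilde P^m_a(s,s')+2w_t(m,s,a)\big)$.
>    - If any move is rejected, discard the plan. Otherwise draw each $x^m_{t+1}$ independently from a maximal coupling of $\tilde P^m_a(s,\cdot)$ and $\tilde P^m_a(x^m_t,\cdot)$, conditioned on its first coordinate being $s'$.
>    - Independently, discard the plan with probability $1-\lambda$.
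> 3. Update the estimates, radii, and live and trusted sets. Discard the plan if any of them changed.

The *interleaved* schedule tests whenever more than $B$ agents are live and one of them has passive count below $n$. The *front-loaded* schedule tests in rounds $t\le T_1:=1+\lceil2MSn/p\rceil$.

### 4.1 Theoretical Guarantee

**Theorem 4.1 (Upper Bound).** *Let $\varepsilon>0$ and let $n\ge\max\{\Lambda,\varepsilon^{-2}\}$ be an integer. Put $K=C_0M^2S^{3/2}/(1-\beta)$, where $C_0$ is a large absolute constant.*

*(a) On $\mathcal I_0$, the interleaved schedule gives*
$$\mathcal R_{\rm thr}\le K\big(T\varepsilon+n+\sqrt{\Lambda T}\big),\qquad \mathcal R_{\rm rew}\le K\big(Te^{-n\varepsilon^2/2}+n+\sqrt{\Lambda T}\big).$$

*(b) On $\mathcal I_p$ with $p>0$, the front-loaded schedule gives*
$$\mathcal R_{\rm thr}\le K\big(T\varepsilon+\sqrt{\Lambda T}\big),\qquad \mathcal R_{\rm rew}\le K\big(Te^{-n\varepsilon^2/2}+n/p+\sqrt{\Lambda T}\big).$$

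*(c) On $\mathcal I_0$, testing in every round gives $\mathcal R_{\rm thr}\le K\sqrt{\Lambda T}$.*

*The reward bounds hold with $\pi^{\rm greedy}$ replaced by any policy of zero threshold regret.*

**Theorem 4.1 Proof Sketch.** Accepted moves have law dominated by the optimistic model, and all remaining probability goes to the best state. The shadow therefore earns at least the optimistic reward rate. Each new plan causes at most $M/(1-\beta)$ expected disagreements between shadow and real agents. There are $\widetilde O(\sqrt T)$ plans, plus one per interleaved test.

Combining the bounds gives our main result.

**Theorem 4.2 (Frontier).** *There are $c,C>0$, depending only on $M,S,\beta$, such that the following hold for all large $T$ and all $X\ge C\sqrt{T\log T}$.*

*(a) Without a uniform lower bound on transition probabilities,*
$$c\Big(Te^{-CX^3/T^2}+\frac{T^2}{X^2}+\sqrt T\Big)\le Y_0(X)\le C\Big(Te^{-cX^3/T^2}+\frac{T^2\log T}{X^2}+\sqrt{T\log T}\Big).$$

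*(b) Let $0<p\le1/(16S)$. If $X\le cT^{2/3}$, then*
$$c\min\Big\{T,\frac{T^2}{pX^2}\Big\}\le Y_p(X)\le C\min\Big\{T,\frac{T^2\log T}{pX^2}\Big\}.$$
*If $X\ge C(T^2\log T)^{1/3}$, then $Y_p(X)=\widetilde\Theta(T^2/X^2+\sqrt T)$, uniformly in $p$.*

*(c) $\inf_\pi\sup_{\mathcal I_0}\max\{\mathcal R_{\rm thr},\mathcal R_{\rm rew}\}=\Theta(T^{2/3}\log^{1/3}T)$.*

**Discussions.** A worst-case reward guarantee requires converging more slowly than the optimal threshold rate. This does not contradict the favorable experiments of Xu et al. on particular instances. Our bounds leave logarithmic gaps in the last two terms of Theorem 4.2(a), and we have not matched the dependence on $M$ and $S$. The jump is proved against the greedy oracle; against $\pi^b$ we prove only the trade-off of Theorem 3.3. Algorithm 1 plans on the joint state space and is not computationally efficient.

# Appendix

## A Technical Details in Section 3

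We use four standard facts about divergence (see Lattimore and Szepesvári, 2020, Chapters 14–15).

1. The divergence between two laws of the history is the expected sum, under the first law, of the one-round divergences.
2. For Bernoulli laws, $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$.
3. Pinsker's inequality: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
4. For any event $E$, $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$.

All instances have states $\{0,1\}$, noiseless rewards $R^m(s)=s$, and initial state $1$. Besides agents 1 and 2, there are:

- $B-1$ *strong* agents, which move to state $1$ with probability $1/8$ if passive and $7/8$ if active, so $I=3/4$;
- $M-B-1$ *weak* agents, which always move to state $1$ with probability $1/2$, so $I=0$.

For $S>2$, split state $0$ into $S-1$ identical copies, entered with equal probability. This preserves rewards, costs, total variation distances and divergences. It divides the smallest transition probability by at most $S$.

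### A.1 The Instances for Theorems 3.1 and 3.2

Let $\gamma=1/2$, $0<q\le1/16$ and $0<\Delta\le1/64$. The probabilities of moving to state $1$ are:

| | passive | active | $I$ |
|---|---|---|---|
| Agent 1, state 0 | $q$ | $1/4+q$ | $1/4$ |
| Agent 1, state 1 | $1/2-q-\theta$ | $1-q$ | $1/2+\theta$ |
| Agent 2, either state | $1/4$ | $3/4+\Delta$ | $1/2+\Delta$ |

Instance $+$ has $\theta=2\Delta$, and instance $-$ has $\theta=-\Delta$. Agent 2 and the strong agents are always good, and Assumption 2.3 holds with $3/4$. So both instances lie in $\mathcal I_{q/S}$ and have margin $\Delta$.

Let $L$ count the rounds in which agent 1 is in state $1$. Write $L=U+N$, where it is active in $U$ of these rounds and passive in $N$. Let $A$ count its activations in state $0$. Suppose that $\mathcal R_{\rm thr}\le X$ on both instances, with $X\ge1$. Then
$$\mathbb E_\pm A\le4X,\qquad \mathbb E_-U\le X/\Delta.\tag{A.1}$$

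**Flow.** Agent 1 leaves state $1$ at most once more than it enters it. Taking expectations in either instance gives
$$q\,\mathbb EL+(1/2+\theta)\,\mathbb EN\le1+q(T-\mathbb EL)+\mathbb EA/4 .$$
Therefore
$$\tfrac13\mathbb E_\pm N\le2X+q(T-2\mathbb E_\pm L).\tag{A.2}$$

**Information.** The instances differ only in the $N$ passive moves from state $1$. The two Bernoulli parameters differ by $3\Delta$ and lie in $[13/32,33/64]$. Hence
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le40\Delta^2\,\mathbb E_+N,\qquad \mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le40\Delta^2\,\mathbb E_-N.\tag{A.3}$$

**Reward.** In instance $+$, greedy activates the strong agents, together with agent 1 if $s^1=1$ and agent 2 otherwise. Its one-round expected reward is a constant plus $gs^1$, where $g=1/2-2q-\Delta\in[1/3,1/2]$. No action earns more in the same joint state. So every policy satisfies
$$\mathcal R_{\rm rew}\ge g\,(L^*-\mathbb E_+L)\quad\text{in instance }+,\tag{A.4}$$
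where $L^*$ is the expectation of $L$ under greedy. Under greedy, agent 1 starts in state $1$ and switches state with probability $q$ in each round. Thus
$$L^*\ge\max\{T/2,\ T-qT^2\}.\tag{A.5}$$

### A.2 Proof of Theorem 3.1

The hypotheses imply $T\ge2048$, so we may take $q=T^{-2}$. Then $L^*\ge T-1$, and (A.4) shows that greedy is within one unit of optimal.

By (A.2), $\mathbb E_-N\le9X$. Together with (A.1), this gives $\mathbb E_-L\le X/\Delta+9X\le T/4$. Hence $E=\{L\le T/2\}$ has $\mathbb P_-(E)\ge1/2$. By (A.3) and Fact 4,
$$360\Delta^2X\ge\tfrac12\log\frac1{\mathbb P_+(E)}-\log2,$$
so $\mathbb P_+(E)\ge\frac14e^{-720\Delta^2X}$. Finally, (A.4) gives
$$\mathcal R_{\rm rew}\ge g\Big(\frac T2\,\mathbb P_+(E)-1\Big)\ge\frac T{24}e^{-720\Delta^2X}-1.\qquad\blacksquare$$

### A.3 Proof of Theorem 3.2

Take $q=Sp$, $\Delta=32X/T$ and $n_*=1/(1280\Delta^2)$. The assumed range of $X$ ensures $\Delta\le1/64$ and $12X\le n_*\le T/8$.

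**Case 1: $\mathbb E_+N\le n_*$.** By (A.3) and Pinsker's inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/8$. So (A.1) gives $\mathbb E_+U\le T/32+T/8$, and hence $\mathbb E_+L\le9T/32$. By (A.4) and (A.5), $\mathcal R_{\rm rew}\ge7T/96$.

**Case 2: $\mathbb E_+N>n_*$.** By (A.2), $q(T-2\mathbb E_+L)\ge n_*/3-2X\ge n_*/6$. By (A.4) and (A.5), $\mathcal R_{\rm rew}\ge n_*/(36q)$. This is an absolute constant times $T^2/(SpX^2)$. $\blacksquare$

### A.4 Proof of Theorem 3.3

Let $\gamma=1/4$, $\theta=\pm\Delta$ and $\kappa\in\{0,1/4\}$. The probabilities of moving from $s$ to state $1$ are:

| | passive | active | $I$ |
|---|---|---|---|
| Agent 1 | $1/4-\theta+\kappa s$ | $1/2+\kappa s$ | $1/4+\theta$ |
| Agent 2 | $1/4$ | $1/2-\theta$ | $1/4-\theta$ |

Both instances lie in $\mathcal I_{1/(8S)}$ and have margin $\Delta$. Let $\mathbf a^\circ$ activate agent 1 and the strong agents. In instance $+$, both greedy and $\pi^b$ always play $\mathbf a^\circ$.

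Let $N$ count the rounds with $\mathbf a_t\ne\mathbf a^\circ$. Only these rounds reveal anything about $\theta$, and Fact 2 gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le40\Delta^2\,\mathbb E_+N$. If $\mathbb E_-N-\mathbb E_+N\ge T/2$, then the total variation distance is at least $1/2$. By Pinsker's inequality,
$$\mathbb E_+N\le T/4\ \text{ and }\ \mathbb E_-(T-N)\le T/4\quad\Longrightarrow\quad\mathbb E_+N\ge\frac1{80\Delta^2}.\tag{A.6}$$
The two threshold regrets are at least $\Delta\,\mathbb E_+N$ and $\Delta\,\mathbb E_-(T-N)$. So the hypothesis of the theorem implies the premise of (A.6).

Take $\kappa=1/4$ and consider instance $+$. Let $d_t$ be the mean of $s^1_t$ under greedy minus its mean under the learner. Then $d_1=0$, and
$$d_{t+1}=\kappa d_t+(1/4+\Delta)\,\mathbb P_+(a^1_t=0),$$
$$\mathcal R_{\rm rew}=\sum_{t=1}^T\Big(\kappa d_t+\mathbb E_+\sum_m(a^{\circ m}-a^m_t)I^m\Big).$$
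Both terms in each round are nonnegative, so greedy is optimal. Making agent 1 passive in a round $t<T$ contributes at least $1/16$ through $\kappa d_{t+1}$. Any other deviation makes a strong agent passive and contributes at least $1/2$ immediately. Thus $\mathcal R_{\rm rew}\ge(\mathbb E_+N-1)/16$, which proves the first claim.

For the last claim, take $\kappa=0$ and $\Delta=1/(32\sqrt T)$. The conclusion of (A.6) would exceed $T$, so one of $\mathbb E_+N$ and $\mathbb E_-(T-N)$ exceeds $T/4$. In the corresponding instance, each counted round costs at least $\Delta$ in threshold regret and $2\Delta$ in reward, and no round gains reward over greedy. $\blacksquare$

## B Technical Details in Section 4

Let $\tau$ be the first round at whose start some estimate differs from the truth by more than its radius, with $\tau=T+1$ if there is none. Let $\mathcal T$ be the set of tracking rounds before $\tau$, and put
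$$W_t=\sum_mw_t(m,s^m_t,a^m_t).$$
Let $e(m,s,a)$ be $1/n$ times the sum of the reward minus $\phi^m(s,a)$ over the first $n$ observations of $(m,s,a)$, or over all of them if there are fewer. Every cost is at most $2$, because Assumption 2.2 forces $\gamma\le1$.

### B.1 Estimates and Tests

**Lemma B.1.**

1. *$\mathbb P(\tau\le T)\le3/(4T)$, and always $\sum_tW_t\le5M\sqrt{S\Lambda T}$.*
2. *Before $\tau$, the true model is plausible, all good pairs are live, and every live pair has $c^m(s)\le2w_t(m,s,0)+2w_t(m,s,1)$.*
3. *The probability that some good pair fails its audit is at most $2MSe^{-n\varepsilon^2/2}$.*
4. *A pair that passes its audit has $c^m(s)\le\varepsilon+|e(m,s,0)|+|e(m,s,1)|$. Also, $\mathbb E\sum_{m,s,a}|e(m,s,a)|\le MS\varepsilon$.*

*Proof.* The centered observations of a triple are martingale differences, each confined to an interval of length one. By the Azuma–Hoeffding inequality, an average of $k$ of them exceeds $\sqrt{\Lambda/(2k)}$ in absolute value with probability at most $2e^{-\Lambda}$. A union bound over $2MS$ triples, $S+1$ quantities and at most $T$ sample sizes gives the first claim.

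A triple with count $j\ge1$ has radius at most $\sqrt{\Lambda/j}$. So a triple observed $N$ times contributes at most $3\sqrt{\Lambda N}$ to $\sum_tW_t$. Cauchy–Schwarz over the $2S$ triples of each agent completes part 1. Part 2 follows directly from the definitions.

The audit statistic equals $I^m(s)+e(m,s,1)-e(m,s,0)$. A good pair can fail only if $e(m,s,1)<-\varepsilon/2$ or $e(m,s,0)>\varepsilon/2$, and each event has probability at most $e^{-n\varepsilon^2/2}$. This proves part 3. Part 4 follows from the same identity and $\mathbb E\,e(m,s,a)^2\le1/(4n)\le\varepsilon^2/4$. $\blacksquare$

Call a test *productive* if more than $B$ agents are live and one of them has passive count below $n$.

**Lemma B.2.**

1. *A test in a round $t<\tau$ costs at most $2(B+1)W_t$.*
2. *There are at most $MSn$ productive tests.*
3. *Outside an event of probability at most $1/(4T)$, in every round of $\mathcal T$, each live agent in a bad state has passive count at least $n$.*

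*Proof.* Before $\tau$, at least $B$ agents are good and live. If exactly $B$ agents are live, they are all good and the test costs nothing. Otherwise a live agent with the smallest passive count is made passive. Its radius is a summand of $W_t$, and it bounds the passive radius of every active agent. Lemma B.1(2) now gives part 1.

A productive test increases a passive count that was below $n$. There are $MS$ such counts, which gives part 2.

For part 3, note that before $\tau$, a live agent in a bad state implies that more than $B$ agents are live. This settles the interleaved schedule.

For the front-loaded schedule, we may assume $T_1<T$. Suppose that a bad pair is live with passive count below $n$ in some round of $\mathcal T$. Then each visit to it in the first $T_1$ rounds was a productive test, so there were at most $MSn$ visits. But the number of visits stochastically dominates $\mathrm{Bin}(T_1-1,p)$, whose mean is at least $2MSn$. By the Chernoff bound, so few visits have probability at most $e^{-MSn/4}\le e^{-\Lambda}$. Sum over the $MS$ pairs. $\blacksquare$

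### B.2 Tracking

For $t\in\mathcal T$, use the current plan to define
$$v_t=\max_{\mathbf x}\tilde V(\mathbf x),\quad h_t=v_t-\tilde V(\mathbf x_t),\quad \tilde r_t=\sum_m\tilde\phi^m(x^m_t,a^m_t),\quad D_t=|\{m:x^m_t\ne s^m_t\}|.$$
Let $F_t$ indicate that the plan is new in round $t$; in that case $h_t=0$. For $t\notin\mathcal T$, set $h_t=D_t=F_t=0$. Put $Z=MSn$ for the interleaved schedule and $Z=0$ for the front-loaded schedule.

**Lemma B.3.** *For an absolute constant $C_1$,*
$$\mathbb E\sum_{t\in\mathcal T}\tilde r_t\ge(1-\lambda)\,\mathbb E\sum_{t\in\mathcal T}v_t,\qquad \mathbb E\sum_tD_t\le\frac{M\big(Z+C_1MS^{3/2}\sqrt{\Lambda T}\big)}{1-\beta}.$$

*Proof.* Condition on everything up to the choice of $\mathbf a_t$ in a round $t\in\mathcal T$, and write $\mathbb E_t$ for the conditional expectation. For one agent, let $P$ and $\tilde P$ be the true and planned rows at its *real* state and action, and let $w$ be their radius.

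Both rows are within $w$ of the estimate, so $P(s')\le\tilde P(s')+2w$. The probability of moving to $s'$ and being accepted is therefore
$$P(s')\,\frac{\tilde P(s')}{\tilde P(s')+2w}\le\tilde P(s'),$$
and the rejection probability is
$$\sum_{s'}\frac{2wP(s')}{\tilde P(s')+2w}\le2Sw.\tag{B.1}$$
Let $\Gamma^m$ be the maximal coupling used for agent $m$. By independence,
$$\mathbb P_t(\text{plan kept},\ \mathbf s_{t+1}=\mathbf s',\ \mathbf x_{t+1}=\mathbf x')\le\lambda\prod_m\Gamma^m(s'^m,x'^m).\tag{B.2}$$
The other reasons for discarding a plan only decrease the left side.

*Reward.* The $\mathbf x'$-marginal of $\prod_m\Gamma^m$ is the planned transition from $\mathbf x_t$ under $\mathbf a_t$. Moreover, $h_{t+1}$ is nonnegative and vanishes unless the plan is kept. So (B.2) and the Bellman equation for $\sigma$ give
$$\mathbb E_th_{t+1}\le\lambda\big(v_t-(\tilde P\tilde V)(\mathbf x_t)\big)=\tilde r_t+h_t-(1-\lambda)v_t .$$
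Since $h_t=0$ unless both $t-1$ and $t$ belong to $\mathcal T$, we have $\sum_{t\in\mathcal T}(h_{t+1}-h_t)=0$. Summing proves the first claim.

*Disagreements.* Under $\Gamma^m$, equal states remain equal. Unequal states remain unequal with probability at most $\beta$, because the planned model satisfies Assumption 2.3. So (B.2) gives $\mathbb E_t[D_{t+1}(1-F_{t+1})]\le\beta D_t$. As $D_t\le M$, summing yields
$$(1-\beta)\,\mathbb E\sum_tD_t\le M\,\mathbb E\sum_tF_t .$$

Each plan after the first follows a discard. Before $\tau$, the expected numbers of discards are at most:

- $Z$ from scheduled tests, by Lemma B.2(2) and because front-loaded tests precede all plans;
- $2MS(1+\log_2T)$ from updates of estimates and live pairs;
- $MS$ from audits;
- $\sqrt T$ from the independent coin;
- $2S\,\mathbb E\sum_tW_t$ from rejections, by (B.1).

Before $\tau$, a plan can be impossible only because too few pairs are trusted. That condition is permanent, so it produces no further plans. Lemma B.1(1) completes the proof. $\blacksquare$

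### B.3 Proof of Theorem 4.1

**Threshold regret.** The event $\{\tau\le T\}$ and the exceptional event of Lemma B.2(3) have total probability at most $1/T$. They contribute at most $2B$. Outside them, a test costs at most $2(B+1)W_t$. Together with Lemma B.1(1), this already proves (c).

In a tracking round, agents that disagree with their shadows cost at most $2D_t$ in total. Any other active agent is at a trusted pair $(m,s)$. If this pair is bad, its passive count is at least $n$, and there are two possibilities:

- Its active count is below $n$. Then $w_t(m,s,0)\le w_t(m,s,1)$, so its cost is at most $4w_t(m,s,1)$.
- Its active count is at least $n$. Then it has passed its audit, and Lemma B.1(4) applies.

The round therefore costs at most $2D_t+4W_t+B\varepsilon+\sum_{m,s,a}|e(m,s,a)|$. Summing gives
$$\mathcal R_{\rm thr}\le2B+2(B+1)\,\mathbb E\sum_tW_t+2\,\mathbb E\sum_tD_t+(B+MS)T\varepsilon .$$
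Lemmas B.1 and B.3 give the threshold bounds in (a) and (b).

**The benchmark.** Restrict the true joint MDP to actions that activate only good pairs, which Assumption 2.2 permits. Let $V^*$ be its optimal $\lambda$-discounted value, and let $v^*=\max V^*\le M\sqrt T$. For every allowed action, the one-round reward $r$ satisfies
$$r(\mathbf s,\mathbf a)\le V^*(\mathbf s)-\lambda(P_{\mathbf a}V^*)(\mathbf s)\le V^*(\mathbf s)-(P_{\mathbf a}V^*)(\mathbf s)+(1-\lambda)v^*.$$
A policy $\pi^0$ of zero threshold regret almost surely takes only allowed actions. Telescoping gives
$$J(\pi^0)\le(1-\lambda)v^*T+M\sqrt T.\tag{B.3}$$

**The learner's reward.** Let $\mathcal E$ be the event that $\tau>T$ and no good pair fails its audit. On $\mathcal E$, the true model is always plausible and all good pairs are trusted. Hence a plan can always be formed, and $v_t\ge v^*$. Also $|\mathcal T|\ge T-Z'$, where $Z'=MSn$ for the interleaved schedule and $Z'=T_1$ for the front-loaded schedule.

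Since $v_t\ge0$ and $(1-\lambda)v^*\le M$, Lemma B.3 yields
$$\mathbb E\sum_{t\in\mathcal T}\tilde r_t\ge(1-\lambda)v^*T-MZ'-MT\,\mathbb P(\mathcal E^c).$$
The true one-round reward is at least $\tilde r_t-D_t-2W_t$ for $t\in\mathcal T$, and is nonnegative otherwise. With (B.3), the learner $\pi$ satisfies
$$J(\pi^0)-J(\pi)\le M\sqrt T+MZ'+MT\,\mathbb P(\mathcal E^c)+\mathbb E\sum_t(D_t+2W_t).$$
Finally, $\mathbb P(\mathcal E^c)\le1/T+2MSe^{-n\varepsilon^2/2}$. Lemmas B.1 and B.3 give the reward bounds. $\blacksquare$

### B.4 Proof of Theorem 4.2

Constants here may depend on $M,S,\beta$, so $\Lambda=\Theta(\log T)$. Choose $C$ large enough that $X\ge4K\sqrt{\Lambda T}$.

**(a), lower bound.** For $X\le T/2048$, apply Theorem 3.1 with $\Delta=32X/T$ and Theorem 3.3 with $\Delta=4X/T$. These give the first two terms, up to additive constants. For larger $X$, both terms are $O(1)$. The bound $Y_0(X)\ge\sqrt T/64$ supplies the third term and absorbs these constants.

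**(a), upper bound.** If $X\le4KT^{2/3}$, use Theorem 4.1(c). The trivial bound $\mathcal R_{\rm rew}\le MT$ has the required form, because $X^3/T^2$ is bounded.

If $4KT^{2/3}<X\le T$, use the interleaved schedule with
$$\varepsilon=\frac X{4KT},\qquad n=\Big\lceil\min\Big\{\frac X{4K},\frac{2\Lambda}{\varepsilon^2}\Big\}\Big\rceil .$$
For large $T$, we have $n\ge\max\{\Lambda,\varepsilon^{-2}\}$ and $Kn\le X/2$. Theorem 4.1(a) gives $\mathcal R_{\rm thr}\le X$ and
$$\mathcal R_{\rm rew}\le K\Big(Te^{-X^3/(128K^3T^2)}+Te^{-\Lambda}+\frac{32K^2\Lambda T^2}{X^2}+1+\sqrt{\Lambda T}\Big).$$
For $X>T$, use the learner for $X=T$.

**(b)** For $X\le cT^{2/3}$, the lower bound is Theorem 3.2. For the upper bound, use the better of Theorem 4.1(c) and Theorem 4.1(b), the latter with $\varepsilon=X/(2KT)$ and $n=\lceil2\Lambda/\varepsilon^2\rceil$. In this range $n\ge\sqrt{\Lambda T}$, so the term $n/p$ dominates.

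For $X\ge C(T^2\log T)^{1/3}$ with $C$ large, the exponential term in the upper bound of (a) is at most one, and $Y_p\le Y_0$. The lower bound follows from Theorem 3.3 as in (a), since its instances lie in $\mathcal I_p$.

**(c)** Put $X=u(T^2\log T)^{1/3}$. For a large constant $u$, part (a) gives $Y_0(X)=O(X)$. For a small constant $u>0$, it gives $Y_0(X)\ge cT^{1-Cu^3}>X$ for large $T$. So no learner keeps both regrets below this smaller value. $\blacksquare$
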